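# Modulation Can Destroy Input Redundancy of the Second Kind in Observable Systems with Compact Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair made of an initial state and an output is input redundant when several admissible inputs produce it. Trégouët and Kreiss proved that constraints can remove this property only along trajectories that stay on their boundary. This paper asks how common non-redundant pairs are. The system is linear and observable, and the input set is compact with a full-dimensional convex hull. First, if $\ker B\cap\ker D=\{0\}$, every trajectory strictly inside the constraints is approximated, uniformly over the infinite horizon, by one whose output determines its input. The number of actuators may exceed the number of sensors by any amount. Second, for closed convex constraints and measurable inputs, the Baire-typical output determines the state, provided that some trajectory from the given initial state is strictly inside the constraints. A static geometric test decides whether it also determines the input. Third, if the convex hull is a polytope and $\ker B\cap\ker D=\{0\}$, finitely many pulse patterns suffice to follow all inputs that keep a fixed margin from its boundary. Along these patterns, state errors are bounded linearly by output errors in $L^1$.

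## 1. Introduction

Consider the system $\Sigma$ given by

$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0, \tag{1}$$

with $u(t)\in\mathcal U\subseteq\mathbb R^m$, $x(t)\in\mathcal X\subseteq\mathbb R^n$ and $y(t)\in\mathbb R^p$. In the framework of Kreiss and Trégouët [1, 2], a pair $(x_0,y)$ is *input redundant* (IR) if two distinct admissible inputs produce $y$ from $x_0$.

Suppose that $\Sigma$ is IR in the absence of constraints. A pair then remains IR as soon as one of its trajectories spends an interval of time in the interior of $\mathcal U\times\mathcal X$ [1, Th. 4.1]. For open constraints, all admissible pairs are IR [1, Cor. 1]. For linear constraints, either all of them are IR or none is [1, Th. 5.1]. These results may suggest that a loss of redundancy is a marginal event.

Is it so? The question matters for the power converters that motivate [1]. Their redundancy is established on an averaged model, while the input actually applied is a train of pulses. The next example shows that the arrangement of the pulses can decide the matter.

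**Example 1.1.** Two unequal branches feed one current sensor:

$$\dot x_1=-x_1+u_1,\qquad \dot x_2=-2x_2+u_2,\qquad y=x_1+x_2,$$

with $\mathcal U=[0,1]^2$ and $\mathcal X=\mathbb R^2$. Adding $\tilde u$ to an input preserves the output iff $\tilde u=(\dot\xi+\xi,\,-\dot\xi-2\xi)$ for some $\xi$ with $\xi(0)=0$. Compare three inputs with mean $(1/2,1/4)$. The last two have period $h\le1$ and are constant on each quarter of the period.

1. The constant input gives an IR pair, by [1, Th. 4.1].
2. The sequence $(1,0),(1,0),(0,1),(0,0)$ gives an IR pair. Indeed, let $\xi$ decrease linearly to $-\epsilon$ at time $h/2$, return linearly to $0$ at time $3h/4$, and stay there. The perturbed input is admissible for small $\epsilon>0$.
3. The sequence $(1,1),(1,0),(0,0),(0,0)$ gives a pair that is not IR. Admissibility imposes $\dot\xi\le\max(-\xi,-2\xi)$ almost everywhere. Hence $\xi\le0$, and $e^{2t}\xi$ is non-increasing. During each pulse $(1,1)$, one also has $-\xi=\tilde u_1+\tilde u_2\le0$. Thus $\xi=0$.

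Two lines of earlier work bear on this phenomenon.

(i) *Approximation by saturated inputs.* Such inputs are dense by the bang-bang principle [3]. They are also typical in the sense of Baire; see [4], and [5] for a dual approach. These results do not address uniqueness given an output, and case 2 shows that saturation does not imply it.

(ii) *Uniqueness from constraints.* A point that is the only maximizer of a measured linear functional is determined by the measurements. This argument is classical in moment problems [6], tomography [7] and compressed sensing [8], and it is borrowed here. Left invertibility has also been characterized for discrete-time systems with sparse inputs [9]. In the present setting, invertibility may fail on the admissible class, and the task is to locate the individual inputs that can be recovered.

Closer to applications, modulation ripple is used in [10] to obtain additional measurements when the input is known. It is observed in [11] that saturation can expose a zero-dynamics attack by clipping it. Pulse patterns with prescribed harmonics are derived from an adjoint equation in [12]. To our knowledge, the size of the set of non-IR pairs has not been studied.

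The contributions below concern observable systems and compact sets $\mathcal U$ with a full-dimensional convex hull.

1. If $\ker B\cap\ker D=\{0\}$, every trajectory strictly inside the constraints is arbitrarily close, for all time, to one that is not IR (Th. 4.1). No convexity is needed.
2. For closed convex, strictly feasible constraints and measurable inputs, pairs of the 2nd and 3rd kinds are meagre. Either the typical pair is not IR or non-IR pairs are nowhere dense, and an explicit condition separates the two cases (Th. 4.2).
3. For polytopes and $\ker B\cap\ker D=\{0\}$, a finite set of pulse patterns gives Lipschitz recovery of the state in $L^1$. The ripple is proportional to the period, and the number of switchings per period is bounded independently of the period (Th. 5.1).

Section 2 fixes the setting and Section 3 introduces the main tool. Sections 4 and 5 state the results for general constraints and for polytopes. Most proofs are in the appendices.

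**Notations.** The Euclidean norm is $|\cdot|$. The same symbol gives the length of an interval and the cardinality of a finite set. We write $\|f\|_I=\int_I|f|$. Signals equal almost everywhere (a.e.) are identified. *Weak* convergence means weak convergence in $L^2$ on every compact interval. A set is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre.

## 2. Context of the study

### 2.1. Redundant pairs

Let $\mathrm H_x[x_0;u]$ and $\mathrm H[x_0;u]$ be the state and the output of (1). An input is *admissible for $x_0$* if it takes values in $\mathcal U$ and its state stays in $\mathcal X$ for all $t\ge0$.

Following [1], an IR pair $(x_0,y)$ is of the *1st kind* if all admissible inputs producing $y$ give the same state trajectory. It is of the *2nd kind* if distinct such inputs always give distinct state trajectories, and of the *3rd kind* otherwise. Put

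$$\rho:=\dim(\ker B\cap\ker D).$$

If $\rho=0$, state and output together determine the input, so every IR pair is of the 2nd kind.

Inputs are piecewise continuous in [1]. Here they are measurable, which makes uniqueness a stronger conclusion. We indicate when the inputs constructed belong to the class of [1].

### 2.2. Standing assumption

Unless stated otherwise, the following holds.

**Assumption 1.** The pair $(C,A)$ is observable and $(B,D)\neq(0,0)$. The set $\mathcal U$ is compact, and $K:=\operatorname{conv}\mathcal U$ has non-empty interior.

**Definition (Interior input).** An input $u$ is *interior for $x_0$* if $u(t)\in\operatorname{int}K$ a.e. and $\mathrm H_x[x_0;u](t)\in\operatorname{int}\mathcal X$ for all $t\ge0$.

For non-convex $\mathcal U$, such as $\{0,1\}^m$, an interior input is an input of the averaged model.

## 3. Revealing inputs

The following property is a local and stronger form of non-redundancy.

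**Definition (Revealing input).** An input $w:[a,b]\to\mathcal U$ is *revealing* if the following holds for every measurable $u:[a,b]\to K$ and any two states at time $a$. If $w$, applied from the first state, and $u$, applied from the second, give the same output on $[a,b]$, then $u=w$.

To produce such inputs, consider the adjoint system preceded by an integrator:

$$\dot\psi=-A^\top\psi-C^\top\mu,\qquad \dot\mu=\nu,\qquad \lambda=B^\top\psi+D^\top\mu. \tag{2}$$

With $\zeta=(\psi,\mu)\in\mathbb R^{n+p}$, write it as $\dot\zeta=F\zeta+E\nu$, $\lambda=G\zeta$. By the Hautus test, $(F,E)$ is controllable because $(C,A)$ is observable. The matrix $G$ is onto iff $\rho=0$.

An *arc* is a continuous solution $\zeta$ of (2) with $\nu$ piecewise polynomial. For any solution $(\tilde u,\tilde x,\tilde y)$ of (1), differentiating $\psi^\top\tilde x$ gives

$$\int_a^b\lambda^\top\tilde u=\int_a^b\mu^\top\tilde y+\big[\psi^\top\tilde x\big]_a^b. \tag{3}$$

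The arc *selects* $w$ if, for a.e. $t$, the point $w(t)$ is the only maximizer of $v\mapsto\lambda(t)^\top v$ on $K$. Such a point is extreme in $K$, so it belongs to $\mathcal U$.

**Lemma 3.1.** *If an arc selects $w$ on $[a,b]$ and $\psi(a)=\psi(b)=0$, then $w$ is revealing.*

*Proof.* Apply (3) to the difference of the two trajectories, with $\tilde u=w-u$. The right-hand side vanishes. The integrand on the left is non-negative, and it is positive at almost every time at which $u\neq w$. ∎

Since (2) is controllable, an arc can be moved to any point during an arbitrarily short gap. If $\rho=0$, it can therefore be made to follow a given switching schedule most of the time. This leads to the next statement, proved in Appendix A.

**Proposition 3.2.** *Let $\rho=0$. On every compact interval, revealing inputs are weakly dense among $K$-valued inputs. The same is true of piecewise continuous revealing inputs if $\mathcal U$ is semialgebraic, and of piecewise constant ones if $K$ is a polytope.*

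## 4. General results

### 4.1. Non-redundant trajectories near every interior one

In the first theorem, proved in Appendix B, the set $\mathcal X$ is arbitrary.

**Theorem 4.1.** *Let Assumption 1 hold and $\rho=0$. Let $u$ be interior for $x_0$, and let $\varepsilon:\mathbb R_{\ge0}\to\mathbb R_{>0}$ be continuous. There is an input $w$, admissible for $x_0$, such that:*

*(i) for all $t\ge0$,*

$$\big|\mathrm H_x[x_0;w](t)-\mathrm H_x[x_0;u](t)\big|<\varepsilon(t),\qquad \Big|\int_0^t(w-u)\Big|<\varepsilon(t); \tag{4}$$

*(ii) $w$ is revealing on each interval of a locally finite partition of $\mathbb R_{\ge0}$, so that $(x_0,\mathrm H[x_0;w])$ is not IR.*

*The input $w$ can be taken piecewise continuous if $\mathcal U$ is semialgebraic, and piecewise constant if $K$ is a polytope.*

No stability of $A$ is required, and no relation between $m$ and $p$. For instance, if $B$ is invertible and one sensor makes the system observable, that sensor determines all $n$ components of $w$.

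### 4.2. The kind of a typical pair

Let $\mathcal U$ be convex and $\mathcal X$ be closed and convex. Denote by $\mathbf Y(x_0)$ the set of outputs of measurable inputs admissible for $x_0$. With the weak topology, it is a compact metrizable space. If $D=0$, this topology is that of locally uniform convergence, by equicontinuity.

Let $\pi$ be the orthogonal projection onto $(\ker B\cap\ker D)^\perp$, and define

$$V:=\pi\,\mathcal U,\qquad Z:=\{v\in V:\ \pi^{-1}(v)\cap\mathcal U\text{ is a single point}\}.$$

The following dichotomy is proved in Appendix C.

**Theorem 4.2.** *Let Assumption 1 hold, with $\mathcal U$ convex and $\mathcal X$ closed and convex. Suppose that some input is interior for $x_0$. In $\mathbf Y(x_0)$:*

*(i) the outputs $y$ such that $(x_0,y)$ is IR of the 2nd or 3rd kind form a meagre set;*

*(ii) if $\overline{\operatorname{conv}}\,Z=V$, those such that $(x_0,y)$ is not IR form a residual set;*

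*(iii) if $\overline{\operatorname{conv}}\,Z\ne V$, those such that $(x_0,y)$ is not IR form a nowhere dense set, and those such that it is IR of the 1st kind form a residual set.*

Case (ii) applies whenever $\rho=0$, since then $Z=V$. For independent saturations it takes a simple form.

**Corollary 4.3.** *Let $\mathcal X=\mathbb R^n$ and let $\mathcal U$ be a compact box with non-empty interior. Observability is not assumed. If no column of the transfer matrix vanishes identically, then for every $x_0$ the outputs of non-IR pairs are residual in $\mathbf Y(x_0)$.*

*Proof.* Factor out the unobservable subspace, which preserves the input-to-output maps. No column of $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$ vanishes in the quotient. Hence vectors $\ell$ without zero entries are dense in $\operatorname{Im}\pi$. Such an $\ell$ has a unique maximizer $q$ on the box. Every point of the box with the same projection as $q$ is also a maximizer, so $\pi q\in Z$. Thus $\overline{\operatorname{conv}}\,Z$ and $V$ have the same support function, and Th. 4.2(ii) applies. ∎

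If a column does vanish, that actuator has no effect on the output and all admissible pairs are IR.

**Remark 1 (Role of the hypotheses).** Th. 4.2(i) can fail without observability. For $\dot x=u\in[0,1]^2$ and $y=x_1$, every admissible pair is of the 2nd kind. It can also fail without an interior input. Take the system of Ex. 1.1 with $\mathcal U=[-1,1]^2$, $\mathcal X=\ker C$ and $x_0=0$. The only admissible output is $0$, and this pair is of the 2nd kind. Finally, it fails for Ex. 1.1 with the open square in place of the closed one, by [1, Cor. 1].

## 5. Polytopes

Uniqueness is of limited use if it is very sensitive to noise. For polytopes it can be made quantitative. A *pattern* is a step function on $[0,h[$ whose values are vertices of $K$. A *concatenation* applies one pattern on each interval $[kh,(k+1)h[$, $k\ge0$.

**Theorem 5.1.** *Let Assumption 1 hold, with $\rho=0$ and $K$ a polytope. There are constants $h_0,c_0,N>0$, depending only on $\Sigma$ and $K$, with the following property. For every $h\in\,]0,h_0]$ and every compact $K_0\subset\operatorname{int}K$, there are $\gamma>0$ and a finite set of patterns, each with at most $N$ switchings, such that:*

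*(i) For every measurable $u:\mathbb R_{\ge0}\to K_0$, some concatenation $w$ of these patterns satisfies*

$$\big|\mathrm H_x[x_0;w](t)-\mathrm H_x[x_0;u](t)\big|\le c_0h\qquad\text{for all }t\ge0\text{ and all }x_0.$$

*(ii) Let $w$ be any concatenation of these patterns and $u$ any measurable $K$-valued input, applied from arbitrary initial states. The differences $\tilde x$ of the states and $\tilde y$ of the outputs satisfy*

$$\int_0^h|\tilde x|\le\gamma\Big(|\tilde x(0)|+\int_0^{2h}|\tilde y|\Big),\qquad \int_{kh}^{(k+1)h}|\tilde x|\le\gamma\int_{(k-1)h}^{(k+2)h}|\tilde y|\quad(k\ge1). \tag{5}$$

The proof is in Appendix D. For equal initial states, summing (5) gives

$$\int_0^{kh}|\tilde x|\le3\gamma\int_0^{(k+1)h}|\tilde y|\qquad(k\ge1). \tag{6}$$

No derivative of $\tilde y$ appears, and $\Sigma$ need not be left invertible.

Inequality (6) has two readings. First, any corruption of $w$ that respects the actuator limits has an effect on the state at most proportional to its effect on the output. Second, suppose that $x_0$ is known, and fit a noisy record of the output in $L^1$ over all $K$-valued inputs. This convex problem does not use the patterns. Its solutions recover the state, up to one period before the end of the record, with an $L^1$ error of at most $6\gamma$ times the $L^1$ norm of the noise.

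**Remark 2 (Price of a small ripple).** Suppose that $D=0$ and that the unconstrained system is IR, and fix $K_0\neq\varnothing$. Then $\gamma\ge c/h$ for some $c>0$ and all small $h$.

Indeed, let $u$ be constant in $K_0$. The proof of [1, Th. 4.1] provides $\hat u$ supported in $[0,1]$, with $u+\hat u$ valued in $K$, which from the origin gives a zero output and a state $\hat x$ that is not zero on $[0,1]$. Compare $u+\hat u$ with the concatenation given by (i) for $u$. Then $|\tilde y|\le\|C\|c_0h$, while $\|\tilde x\|_{[0,1]}\ge\|\hat x\|_{[0,1]}-c_0h$. The claim follows from (6).

## 6. Conclusions

The boundary trajectories singled out in [1] are far from marginal. Under the hypotheses of Th. 4.1, non-redundant ones approach every interior trajectory. Under those of Th. 4.2, only the 1st kind of redundancy can be typical. Redundancy of the 2nd kind in an averaged model therefore does not imply redundancy of the modulated trajectory, however fast the modulation.

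Two questions are left open. No upper bound on the growth of $\gamma$ as $h\to0$ has been derived. Also, Th. 4.2 concerns Baire category, and says nothing about the probability that a random switching signal is IR.

## Appendix A. Construction of arcs

### A.1. Preliminaries

Three classical facts are used.

**(F1)** If $S\subseteq K$ and $\overline{\operatorname{conv}}\,S=K$, then $S$-valued step functions on a compact interval are weakly dense among $K$-valued inputs. Indeed, first approximate by step functions valued in $\operatorname{conv}S$, then replace each convex combination by fast periodic switching.

**(F2)** For a real polynomial $P$ of degree $d\geq1$, there is $\delta>0$ such that every non-zero real solution of $P(\partial_t)f=0$ has at most $d-1$ zeros on any interval of length at most $\delta$. Indeed, if $f$ has $d$ zeros there, Rolle's theorem gives $\sup|f^{(j)}|\le\delta\sup|f^{(j+1)}|$ for all $j<d$. For small $\delta$, the equation then forces $f=0$.

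**(F3)** If $f(t,\nu)$ is smooth and real-valued, with $\nu$ in a finite-dimensional affine space, and $\partial_\nu f$ never vanishes, then $f(\cdot,\nu)$ has only simple zeros for a.e. $\nu$. This is the parametric transversality theorem [13, Ch. 2, §3].

The vectors $\ell$ for which $v\mapsto\ell^\top v$ has several maximizers on $K$ are the points where the support function of $K$ is not differentiable. They form a Borel null set. We call this set $\mathcal N$, after enlarging it in two cases.

- If $K$ is a polytope, let $\mathcal D$ be the set of differences of distinct vertices, and take $\mathcal N=\bigcup_{\omega\in\mathcal D}\omega^\perp$.
- Otherwise, if $\mathcal U$ is semialgebraic, the null set is semialgebraic. Take for $\mathcal N$ the zero set of a non-zero polynomial vanishing on it.

For $\ell\notin\mathcal N$, let $\sigma(\ell)\in\mathcal U$ be the maximizer. By compactness, $\sigma$ is continuous on $\mathbb R^m\setminus\mathcal N$. For a polytope it is locally constant there.

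Finally, put $\chi(s):=s\det(sI+A)$, a polynomial of degree $n+1$. The image of $F$ lies in $\mathbb R^n\times\{0\}$, where $F$ acts as $-A^\top$. Hence $\chi(F)=0$. Let $\delta_0>0$ satisfy (F2) for both $\chi(-s)$ and $s^{2n+2}\chi(s)$.

### A.2. Filling a gap

**Lemma A.1.** *Let $\rho=0$ and $0<b-a\le\delta_0$. Any two points $\zeta_a,\zeta_b$ are joined on $[a,b]$ by an arc with polynomial $\nu$ such that $\lambda(t)\notin\mathcal N$ a.e. If $K$ is a polytope, one can also ensure that each $\omega^\top\lambda$, $\omega\in\mathcal D$, has at most $3n+2$ zeros on $[a,b]$, and that those in $]a,b[$ are simple.*

*Proof.* Let $\mathcal P$ be the space of $\mathbb R^p$-valued polynomials of degree at most $2n+1$. Fix $t\in\,]a,b[$. We claim that

$$\mathcal P\ni\nu\mapsto\Big(\int_a^te^{-F\tau}E\nu(\tau)\,d\tau,\ \int_t^be^{-F\tau}E\nu(\tau)\,d\tau\Big)$$

is onto. Otherwise some $(\xi_1,\xi_2)\ne0$ annihilates its range. Define $\phi(\tau)=E^\top e^{-F^\top\tau}\xi_i$, with $i=1$ for $\tau<t$ and $i=2$ for $\tau>t$. Then $\phi$ is orthogonal to $\mathcal P$ in $L^2(a,b)$.

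By controllability, some component $\phi_j$ is non-zero. On each of the two subintervals it solves $\chi(-\partial_t)\phi_j=0$, so it either vanishes identically or has at most $n$ zeros. It therefore changes sign at most $2n+1$ times. Some non-zero scalar polynomial $P$ of degree at most $2n+1$ then satisfies $P\phi_j\ge0$. This gives $\int_a^bP\phi_j>0$, a contradiction.

By the claim, starting from $\zeta_a$, both $\zeta(t)$ and $\zeta(b)$ can be assigned freely with $\nu\in\mathcal P$. The polynomials that steer $\zeta_a$ to $\zeta_b$ thus form a non-empty affine space $\mathcal P_0$. Since $G$ is onto, $\nu\mapsto\lambda(t)$ is an affine surjection from $\mathcal P_0$ to $\mathbb R^m$ for every $t\in\,]a,b[$. By Fubini's theorem, a.e. $\nu\in\mathcal P_0$ gives $\lambda(t)\notin\mathcal N$ for a.e. $t$.

For a polytope, (F3) applies to each $\omega^\top\lambda$ on $]a,b[\,\times\mathcal P_0$. For a.e. $\nu$, each of these functions is non-zero and has only simple zeros in $]a,b[$. It also solves $\partial_t^{2n+2}\chi(\partial_t)f=0$, an equation of order $3n+3$. The bound follows from (F2). ∎

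### A.3. Proof of Prop. 3.2

The closed convex hull of $\sigma(\mathbb R^m\setminus\mathcal N)$ is $K$, since the two support functions agree on a dense set. By (F1), it suffices to approximate in $L^1(I)$ a step function $v$ with values $\sigma(\ell_1),\dots,\sigma(\ell_r)$. Fix $\epsilon>0$.

Each matrix $Ge^{Ft}$ is onto. By Fubini's theorem, a.e. $\zeta\in\mathbb R^{n+p}$ satisfies $Ge^{Ft}\zeta\notin\mathcal N$ for a.e. $t$. Choose such points $\zeta_j$ with $G\zeta_j$ close enough to $\ell_j$. By continuity of $\sigma$, there is then $\tau>0$ such that, for every $j$,

$$|\sigma(Ge^{Ft}\zeta_j)-\sigma(\ell_j)|<\epsilon\quad\text{for a.e. }t\in[0,\tau].$$

Partition $I$ into intervals of length at most $\tau$ on which $v$ is constant. Remove disjoint short *gaps*, one around each partition point, including the ends of $I$. Take their total length below $\min(\epsilon,\delta_0)$.

On each remaining interval $[\alpha,\beta]$, where $v=\sigma(\ell_j)$, set $\zeta(t)=e^{F(t-\alpha)}\zeta_j$. Set $\zeta=0$ at both ends of $I$, and fill the gaps by Lemma A.1. The resulting arc selects $w=\sigma(\lambda)$, which is revealing by Lemma 3.1. Moreover,

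$$\|w-v\|_I\le\epsilon\,(|I|+\operatorname{diam}K).$$

In the two special cases, $\mathcal N$ is algebraic. On each of the finitely many pieces, $\lambda$ is the restriction of an entire function and lies outside $\mathcal N$ a.e. It therefore meets $\mathcal N$ finitely many times. Between these times, $w$ is constant if $K$ is a polytope, and continuous if $\mathcal U$ is semialgebraic. In the latter case, $w$ is bounded and definable in the o-minimal structure $\mathbb R_{\rm an}$. Its components are thus piecewise monotone [14], and its one-sided limits exist. ∎

## Appendix B. Proof of Th. 4.1

As $A$ may be unstable, the error made on one interval must be corrected on the next.

**Lemma B.1.** *For each compact interval $I$, let $\mathbf W_I$ be a weakly dense set of $K$-valued inputs on $I$. Let $u$ be interior for $x_0$, and let $\varepsilon>0$ be continuous. There are a locally finite partition $(I_k)$ of $\mathbb R_{\ge0}$ and an input $w$ with $w|_{I_k}\in\mathbf W_{I_k}$, such that (4) holds and $\mathrm H_x[x_0;w]$ stays in $\mathcal X$.*

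*Proof.* Decrease $\varepsilon(t)$ so that it does not exceed the distance from $\mathrm H_x[x_0;u](t)$ to $\mathbb R^n\setminus\mathcal X$. It then suffices to obtain (4).

Append the integral of the input to the state. The extended matrices are $\hat A=\operatorname{diag}(A,0)$ and $\hat B=\left[\begin{smallmatrix}B\\ I_m\end{smallmatrix}\right]$. Let $\mathcal R$ be their reachable subspace. For $I=[a,b]$, put

$$\Phi_I(v):=\int_Ie^{\hat A(b-t)}\hat Bv(t)\,dt\in\mathcal R.$$

The convex set $\{\Phi_I(v-u):v\text{ is }K\text{-valued}\}$ is a neighbourhood of $0$ in $\mathcal R$. Otherwise, some non-zero $\xi\in\mathcal R$ would satisfy $\xi^\top\Phi_I(v-u)\le0$ for all such $v$. But $g(t)=\hat B^\top e^{\hat A^\top(b-t)}\xi$ is not identically zero, and $v=u+\operatorname{dist}(u,\partial K)\,g/(1+|g|)$ gives a positive value.

Since $\mathcal R$ is $\hat A$-invariant, there is $r(I)>0$ such that every $\eta\in\mathcal R$ with $|\eta|\le r(I)$ satisfies

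$$e^{\hat A|I|}\eta+\Phi_I(v-u)=0\quad\text{for some }K\text{-valued }v. \tag{7}$$

Let $c_0:=e^{\|\hat A\|}(1+\|\hat B\|\operatorname{diam}K)$. Subdivide each unit interval finely enough to obtain intervals $I_k=[t_k,t_{k+1}]$ with $c_0|I_k|<\min_{I_k}\varepsilon$. Put $r_k=\min(|I_k|,r(I_k))$.

Let $\eta(t)\in\mathcal R$ be the difference of the extended states under $w$ and $u$, so that $\eta(0)=0$. Suppose that $w$ is defined up to $t_k$ and $|\eta(t_k)|\le r_k$. Take $v$ from (7) for $\eta(t_k)$. By weak density, choose $w|_{I_k}\in\mathbf W_{I_k}$ with

$$|\Phi_{I_k}(w-v)|\le r_{k+1}. \tag{8}$$

Then $\eta(t_{k+1})=\Phi_{I_k}(w-v)$, so the induction continues. On $I_k$,

$$|\eta(t)|\le e^{\|\hat A\|}\big(r_k+|I_k|\,\|\hat B\|\operatorname{diam}K\big)\le c_0|I_k|, \tag{9}$$

which gives (4). ∎

Th. 4.1 follows by taking for $\mathbf W_I$ the revealing inputs of Prop. 3.2. Any admissible input with the same output as $w$ coincides with $w$ on every $I_k$. ∎

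## Appendix C. Proof of Th. 4.2

**Reduction.** State and output depend on $u$ only through $\pi u$. The system with input space $\operatorname{Im}\pi$ and input set $V$ satisfies Assumption 1, and its integer $\rho$ is zero. Let $\mathbf V$ be its set of inputs admissible for $x_0$. This set is convex, weakly compact and metrizable.

Taking the lexicographically smallest or largest point of $\pi^{-1}(v)\cap\mathcal U$ defines two Borel maps from $V$ to $\mathcal U$, which agree exactly on $Z$. Hence each $v\in\mathbf V$ has a *lift*, that is, an admissible $u$ with $\pi u=v$. The lift is unique iff $v(t)\in Z$ a.e. In particular, $H:=\mathrm H[x_0;\cdot]$ is a continuous surjection from $\mathbf V$ to $\mathbf Y(x_0)$.

Let $\bar u$ be interior for $x_0$. For $v\in\mathbf V$ and $0<\theta\le1$, the input $(1-\theta)v+\theta\pi\bar u$ is interior for the reduced system. Interior inputs are therefore dense in $\mathbf V$. For uniformly bounded signals, uniform convergence of the primitives implies weak convergence. Lemma B.1 thus yields:

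**(D)** For any weakly dense families $\mathbf W_I$ of $V$-valued inputs, the elements of $\mathbf V$ obtained by concatenating members of these families are dense in $\mathbf V$.

By (D) and Prop. 3.2, the set $\mathbf R:=\{v\in\mathbf V:H^{-1}(Hv)=\{v\}\}$ is dense.

It follows that *$H$ maps closed nowhere dense sets to closed nowhere dense sets.* Indeed, let $\mathbf C$ be closed and nowhere dense. Its image is compact. Suppose that this image contains a non-empty open set $O$. Then $H^{-1}(O)\setminus\mathbf C$ is open and non-empty, so it contains some $v\in\mathbf R$. But $Hv\in H(\mathbf C)$ forces $v\in\mathbf C$, a contradiction.

**Proof of (i).** Fix a metric on $\mathbf V$, and let $\mathbf C_k=\{v:\operatorname{diam}H^{-1}(Hv)\ge1/k\}$. This set is closed by compactness. It is nowhere dense because it misses $\mathbf R$. Hence $\bigcup_kH(\mathbf C_k)$ is meagre. Any output outside this union determines $\pi u$, and so determines the state.

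**Proof of (ii).** Fix a metric for the weak topology on the compact set of $\mathcal U$-valued inputs. Let $\mathbf C'_k$ consist of those $v\in\mathbf V$ whose set of lifts has diameter at least $1/k$. It is closed by compactness, and it contains no $Z$-valued input. By (F1) and (D), $Z$-valued inputs are dense in $\mathbf V$. So $\mathbf C'_k$ is nowhere dense. An output outside the meagre set $\bigcup_kH(\mathbf C_k\cup\mathbf C_k')$ comes from a single $v$, which has a single lift.

**Proof of (iii).** The set $\mathbf C$ of those $v\in\mathbf V$ that are valued in $\overline{\operatorname{conv}}\,Z$ is weakly closed. On any interval, the $V$-valued inputs that leave $\overline{\operatorname{conv}}\,Z$ on a set of positive measure are weakly dense, since a modification on a short subinterval suffices. By (D), $\mathbf C$ is nowhere dense. The output of every non-IR pair lies in the nowhere dense set $H(\mathbf C)$. The statement on the 1st kind now follows from (i). ∎

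## Appendix D. Proof of Th. 5.1

### D.1. An estimate along an arc

Call an arc *transversal* on a compact interval $J$ if, at each of its zeros in $J$, every function $\omega^\top\lambda$, $\omega\in\mathcal D$, is smooth with non-zero derivative. Obtaining a weighted error bound from non-degenerate zeros is a familiar step in bang-bang control [15] and super-resolution [16]. Here it is combined with observability.

Below, $u$ is any $K$-valued input, $\tilde u=w-u$, and $\tilde x,\tilde y$ are the corresponding differences from arbitrary initial states. The letter $c$ denotes constants that depend neither on $u$ nor on these states.

**Lemma D.1.** *Let an arc select $w$ on $[a,b]$, and put*

$$\Delta:=\|\tilde y\|_{[a,b]}+|\psi(a)||\tilde x(a)|+|\psi(b)||\tilde x(b)|.$$

*(i) For each fixed $t\in[a,b]$ with $\lambda(t)\notin\mathcal N$, one has $|\tilde x(t)|\le c\Delta$.*

*(ii) If the arc is transversal on $J\subseteq[a,b]$, then $\|\tilde x\|_J\le c\Delta$.*

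*Proof.* Let $g=\min_{\omega\in\mathcal D}|\omega^\top\lambda|$. Write $u(t)$ as a convex combination $\sum_q\theta_q\,q$ of vertices. For a.e. $t$,

$$\lambda^\top\tilde u=\sum_q\theta_q\,\lambda^\top(w-q)\ \ge\ g\sum_{q\ne w(t)}\theta_q\ \ge\ \frac{g\,|\tilde u|}{\operatorname{diam}K}.$$

With (3), this gives

$$\int_a^bg\,|\tilde u|\le c\Delta. \tag{10}$$

(i) The continuous function $g$ has a positive lower bound on an interval $J_t\subseteq[a,b]$ of positive length containing $t$. So $\|\tilde u\|_{J_t}\le c\Delta$. For $\tau\in J_t$,

$$Ce^{A(\tau-t)}\tilde x(t)=\tilde y(\tau)-D\tilde u(\tau)-\int_t^\tau Ce^{A(\tau-s)}B\tilde u(s)\,ds.$$

The right-hand side has $L^1$ norm at most $c\Delta$ on $J_t$. By observability, $\xi\mapsto\|Ce^{A(\cdot-t)}\xi\|_{J_t}$ is a norm on $\mathbb R^n$, which proves (i).

(ii) Let $\mathcal T$ consist of the ends of $J$ and the zeros of $g$ in $J$. By transversality, $\mathcal T$ is finite and $\operatorname{dist}(\cdot,\mathcal T)\le cg$ on $J$. Let $\alpha<\beta$ be consecutive points of $\mathcal T$, with midpoint $t$. For $\tau\in[\alpha,\beta]$,

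$$|\tilde x(\tau)|\le c|\tilde x(t)|+c\Big|\int_t^\tau|\tilde u|\Big|.$$

Integrating in $\tau$ and exchanging the integrals gives

$$\|\tilde x\|_{[\alpha,\beta]}\le c|\tilde x(t)|+c\int_\alpha^\beta\operatorname{dist}(s,\mathcal T)\,|\tilde u(s)|\,ds.$$

Apply (i) and (10), then sum over the finitely many intervals. ∎

### D.2. Schedules with few switchings

For each vertex $q$, fix $\zeta^q$ with $G\zeta^q\notin\mathcal N$ and $\sigma(G\zeta^q)=q$. This is possible because $G$ is onto and the normal cone at $q$ has non-empty interior. Fix also $\ell\notin\mathcal N$ and a real $s_0$ with $\chi(s_0)\ne0$.

Choose $0<h_0\le\min(1,\delta_0)$ such that (F2) holds for $(s-s_0)\chi(s)$ with $\delta=h_0$, and

$$Ge^{Ft}\zeta^q\notin\mathcal N\quad\text{for all }|t|\le h_0\text{ and all vertices }q. \tag{11}$$

The arc $e^{Ft}\zeta^q$ then selects the constant input $q$ on $[-h_0,h_0]$.

Let $h\le h_0$ and $\Phi=\Phi_{[0,h]}$, as in Appendix B. The image $\Gamma$ of the $K$-valued inputs under $\Phi$ is compact and convex. We claim that every point $z$ of its relative interior is the image of a pattern with at most $N_0:=(n+1)|\mathcal D|+1$ pieces.

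By weak compactness, some $K$-valued $v$ maximizes $\int_0^he^{s_0t}\ell^\top v$ subject to $\Phi(v)=z$. The optimal value is a concave function of $z\in\Gamma$, so it has a supergradient $\xi$ at $z$. Thus $v$ maximizes $\int_0^h\kappa^\top v$ among all $K$-valued inputs, where

$$\kappa(t)=e^{s_0t}\ell-\hat B^\top e^{\hat A^\top(h-t)}\xi.$$

Hence $v(t)$ maximizes $\kappa(t)^\top(\cdot)$ on $K$ for a.e. $t$. Since $\chi(-\hat A)=0$, every $\omega\in\mathcal D$ satisfies

$$\chi(\partial_t)\,\omega^\top\kappa=\chi(s_0)e^{s_0t}\omega^\top\ell\ne0.$$

So $\omega^\top\kappa$ is a non-zero solution of $(\partial_t-s_0)\chi(\partial_t)f=0$, and has at most $n+1$ zeros on $[0,h]$. Between the zeros of these functions, $v$ equals a fixed vertex. This proves the claim.

### D.3. The patterns and proof of (i)

If $u$ is $K_0$-valued, then $v-u$ in (7) can be any signal bounded by $\operatorname{dist}(K_0,\partial K)$. Hence (7) holds with a single radius $r\in\,]0,h]$, for all such $u$ and all intervals of length $h$.

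By D.2, there are patterns $v_1,\dots,v_M$, each with at most $N_0$ pieces, such that every point of $\Gamma$ is within $r/2$ of some $\Phi(v_j)$. Fix $\theta\in\,]0,h[$ so small that two $K$-valued inputs differing only on a set of measure at most $2\theta$ have images within $r/2$ of each other. Each $v_j$ is now replaced by a pattern $w_j$ in two parts.

- *Header, on $[0,\theta]$.* Apply Lemma A.1 with $\zeta=0$ at both ends, and take the selected step function. The same header is used for all $j$. Call its first and last values $q^-$ and $q^+$.
- *Body, on $[\theta,h]$.* Remove at most $N_0+1$ gaps of total length at most $\theta$, located at $\theta$, at $h$ and at the switchings of $v_j$. On a remaining interval $[\alpha,\beta]$ where $v_j=q$, set $\zeta(t)=e^{F(t-\alpha)}\zeta^q$. Set $\zeta(\theta)=\zeta^{q^+}$ and $\zeta(h)=\zeta^{q^-}$. Fill the gaps by Lemma A.1, and take the selected input.

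By (11), the function $\lambda$ of the body avoids $\mathcal N$ outside the gaps and at their ends. The arc of the body is therefore transversal on $[\theta,h]$. The pattern $w_j$ has at most

$$N:=(N_0+2)(3n+2)|\mathcal D|$$

switchings, and it differs from $v_j$ on a set of measure at most $2\theta$.

Every point of $\Gamma$ is thus within $r$ of some $\Phi(w_j)$. This is what (8) requires when $I_k=[kh,(k+1)h]$ and $r_k=r$. The induction of Lemma B.1 applies, and (9) gives (i).

### D.4. Proof of (ii)

The function $\lambda$ of the header meets $\mathcal N$ finitely many times. Choose $\delta\in\,]0,\theta/2[$ such that it avoids $\mathcal N$ on $]0,\delta]$ and on $[\theta-\delta,\theta[$. The header equals $q^-$ on the first interval and $q^+$ on the second. Its arc is transversal on $[\delta,\theta-\delta]$.

Let $w$ be any concatenation of the $w_j$, and put $t_k=kh$. Apply Lemma D.1 to the header that starts at $t_k$. As $\psi$ vanishes at both ends,

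$$\|\tilde x\|_{[t_k+\delta,\,t_k+\theta-\delta]}+|\tilde x(t_k+\delta)|+|\tilde x(t_k+\theta-\delta)|\le c\|\tilde y\|_{[t_k,\,t_k+\theta]}. \tag{12}$$

Next, extend the arc of the following body by a time $\delta$ on each side, with $\nu=0$. By (11), the two extensions avoid $\mathcal N$. They select $q^+$ on the left and $q^-$ on the right, which are the values of the adjacent headers there. The extended arc is therefore transversal and selects $w$ on

$$J_k=[t_k+\theta-\delta,\ t_{k+1}+\delta],$$

whichever pattern comes next. Apply Lemma D.1(ii) on $J_k$. Its two boundary terms are bounded by (12) for $k$ and $k+1$. Adding (12) gives

$$\|\tilde x\|_{[t_k+\delta,\,t_{k+1}+\delta]}\le c\|\tilde y\|_{[t_k,\,t_{k+2}]}\qquad(k\ge0). \tag{13}$$

The constant depends neither on $k$ nor on $w$, because the system is time-invariant and there are finitely many patterns. Inequality (13) for $k-1$ and $k$ yields the second inequality in (5).

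Finally, the arc $e^{Ft}\zeta^{q^-}$ is transversal and selects $w$ on $[0,\delta]$. Lemma D.1(ii) and (12) give

$$\|\tilde x\|_{[0,\delta]}\le c\big(|\tilde x(0)|+\|\tilde y\|_{[0,\theta]}\big).$$

Together with (13) for $k=0$, this yields the first inequality in (5). ∎
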